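\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Div}{\mathrm{Diversity}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Approximation Schemes for the Energy Diversity Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diverse set of graphs can be obtained by selecting $N$ graphs from a large pool so that their Energy, the sum of the inverse $\gamma$-th powers of the pairwise distances, is small. Velikonivtsev, Mironov, and Prokhorenkova showed that greedy selection is within a factor $2^\gamma$ of the optimum for every metric. We reduce this factor to $1+\eps$ for every fixed $\gamma>0$ and arbitrary $N$. First, we prove that local search exchanging $\mathrm{poly}(1/\eps)$ elements at a time is a polynomial-time approximation scheme for Euclidean distances in any dimension and, more generally, for all distances of negative type. This covers NetLSD, Graphlet Correlation Distance, and Portrait Divergence. Then, we give a deterministic quasi-polynomial-time approximation scheme for all metrics. Finally, we show that, under complexity assumptions, the second scheme cannot be made polynomial and the exponent in the running time of the first cannot be made independent of $\eps$.
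\end{abstract}

\section{Introduction}

Test collections for graph algorithms are more informative when their members differ in structure. \citet{vmp} formalized this goal by fixing a distance between graphs and scoring a set by its \emph{Energy}, which treats the graphs as repelling particles. The same objective is known in potential theory and multiobjective optimization as the Riesz energy.

The basic algorithmic task is to choose the best $N$ elements from a given pool. For Energy with exponent $\gamma$, Theorem~C.1 of \citet{vmp} states that the greedy algorithm loses a factor of at most $2^\gamma$. Later work showed that exact optimization is NP-hard in general metrics \citep{pereverdieva} and in the Euclidean plane \citep{emmerich-plane}. Most recently, \citet{emmerich-atta} obtained the factor $1+\eps$ in spaces of bounded dimension, in time exponential in $N$. As they point out, this is not a polynomial-time approximation scheme (PTAS). We are not aware of an earlier PTAS even for points in the plane, while graph descriptors have dozens or hundreds of coordinates.

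We achieve the factor $1+\eps$ with no restriction on $N$ or on the dimension. Our first result is a PTAS for every distance of negative type (Theorem~\ref{thm:ptas}), a class that contains all four graph distances used by \citet{vmp}. The algorithm improves the greedy solution by swaps of bounded size. Our second result assumes only the triangle inequality, as the greedy bound does, and runs in quasi-polynomial time (Theorem~\ref{thm:qptas}). In that generality, polynomial time is unlikely to suffice for any constant factor below $2^\gamma$ (Proposition~\ref{prop:metric-hard}).

Both results rest on one structural fact. A set that cannot be noticeably improved by a single swap can be made almost optimal by changing a number of elements proportional to its normalized energy, however large $N$ is. We can therefore afford a small additive error for each changed element.

\section{Selecting a diverse subset}

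\subsection{Problem setup}

We are given a pool $P$ of $M$ elements, their pairwise distances $D(x,y)$, and an integer $2\le N\le M$. The exponent $\gamma>0$ is fixed. For $S\subseteq P$, let
\[
E(S)=\sum_{\{x,y\}\subseteq S}\frac{1}{D(x,y)^\gamma},
\]
where the sum is over unordered pairs of different elements. The Energy diversity measure of an $N$-element set is $\Div(S)=-\frac{2}{N(N-1)}E(S)$. Let $\bar S$ be an $N$-element set of maximum diversity and put $\OPT=E(\bar S)$. Diversity is negative, so
\[
\Div(S)\ge c\cdot\Div(\bar S)\quad\Longleftrightarrow\quad E(S)\le c\cdot \OPT .
\]
An $N$-element set with this property is a \emph{$c$-approximation}.

For the distances considered below, elements at distance zero are interchangeable, and selecting two of them gives diversity $-\infty$. We thus keep one copy of each and assume $D(x,y)>0$ for $x\ne y$. The running times of our algorithms count exact operations on real numbers, including powers and logarithms.

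\subsection{Graph distances}\label{sec:distances}

A distance is \emph{Euclidean} if $D(x,y)=\|v_x-v_y\|_2$ for some vectors $v_x$ of any dimension. It is \emph{of negative type} if $\sqrt D$ is Euclidean. We use the following theorem of \citet{schoenberg}: if $D$ is Euclidean, then so is $D^a$ for every $0<a\le1$.

NetLSD-heat, NetLSD-wave, and Graphlet Correlation Distance (GCD) are Euclidean by definition; see Appendix~B of \citet{vmp}. Portrait Divergence is a Jensen--Shannon divergence, which is of negative type \citep{fuglede} although it need not satisfy the triangle inequality. Adding a constant $c>0$ to all distances between different elements preserves negative type: give each vector a private coordinate equal to $\sqrt{c/2}$. Hence our PTAS also covers the regularized terms $1/(D+c)$ used in practice.

\section{Algorithms for Energy optimization}\label{sec:algorithms}

This section states the two guarantees and explains the ideas behind them. Appendix~\ref{app:related} discusses earlier work and the origin of our tools. Appendices~\ref{app:stable} and~\ref{app:algorithms} contain the proofs.

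\subsection{Swap algorithm}

The algorithm has two parameters, an integer $t\ge1$ and a tolerance $\delta\in(0,1]$. It first builds a set $A$ greedily: starting from any element, it repeatedly adds the element that increases $E$ the least, until $|A|=N$. Then, while there is an $N$-element set $A'\subseteq P$ with
\begin{equation}\label{eq:swap}
|A'\setminus A|\le t\quad\text{and}\quad E(A')<(1-\delta/N)\,E(A),
\end{equation}
it replaces $A$ by $A'$. Only the distances are used, and no embedding is computed.

\begin{theorem}\label{thm:ptas}
Fix $\gamma,\alpha>0$ and let $s=\max\{1,\gamma/\alpha\}$. For every $\eps\in(0,1]$ there is an integer $t=O(\eps^{-(s+1)(s+2)})$, depending only on $s$ and $\eps$, with the following property. Whenever $D^\alpha$ is Euclidean, the swap algorithm with parameters $t$ and $\delta=\eps/5$ runs in time $M^{O(t)}$ and returns a set $S$ with
\[
\Div(S)\ge(1+\eps)\,\Div(\bar S).
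\]
\end{theorem}

Euclidean distances correspond to $\alpha=1$ and distances of negative type to $\alpha=1/2$. For $\gamma=1$, the swap size is $O(\eps^{-6})$ for NetLSD and GCD, and $O(\eps^{-12})$ for Portrait Divergence.

In the proof, we cut the difference between $A$ and a near-optimal set by random hyperplanes and swap a random selection of the cells. The interactions between different cells need not be small. However, their expectation is close to a positive semidefinite form with a small diagonal, so it has the favorable sign up to a small error. This is why the dimension plays no role.

\subsection{Recursive algorithm}

Positive semidefiniteness is not available in a general metric. Our second algorithm runs the swap algorithm with $t=1$ and then searches for a correction to its output. The correction can be split recursively into two balanced, well-separated parts, losing few elements. The effect of one part on the other is captured by a sample of polylogarithmic size, and the algorithm tries all such samples.

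\begin{theorem}\label{thm:qptas}
Fix $\gamma>0$ and let $s=\max\{1,\gamma\}$. There is a deterministic algorithm that, for every metric $D$ and every $\eps\in(0,1]$, returns an $N$-element set $S$ with
\[
\Div(S)\ge(1+\eps)\,\Div(\bar S)
\]
in time $\exp\bigl(O(\eps^{-(4s^2+8s+2)}\log^{4s+5}M)\bigr)$.
\end{theorem}

\section{Limits of approximation}\label{sec:limits}

We now ask whether these running times can be qualitatively improved. The proofs are in Appendix~\ref{app:limits}.

\paragraph{General metrics} The Almost-Exponential Time Hypothesis (Almost-ETH) says that for no $c>0$ can 3SAT on $n$ variables be decided in time $O(2^{n^{1-c}})$. A known reduction, combined with a theorem of \citet{manurangsi}, gives the following.

\begin{proposition}\label{prop:metric-hard}
Fix $\gamma,\eps>0$. Under Almost-ETH, no polynomial-time algorithm finds a $(2^\gamma-\eps)$-approximation for all metrics.
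\end{proposition}

Under this hypothesis, Theorem~\ref{thm:ptas} does not extend to all metrics, and the time in Theorem~\ref{thm:qptas} cannot be made polynomial.

\paragraph{Euclidean distances} \citet[Theorem~9]{emmerich-atta} exclude parameterized approximation schemes for general metrics and $\gamma=2$, unless $\mathrm{FPT}=\mathrm{W}[1]$. The same obstacle is present for Euclidean distances.

\begin{proposition}\label{prop:euclid-hard}
Fix $\gamma>0$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm finds a $(1+\eps)$-approximation for Euclidean point sets of unrestricted dimension in time $f(N,\eps)$ times a fixed polynomial in the input size, for any computable $f$.
\end{proposition}

\section{Conclusion}

We have replaced the factor $2^\gamma$ for Energy by $1+\eps$, in polynomial time for distances of negative type and in quasi-polynomial time for all metrics. Like the greedy bound, our guarantees are relative to the best subset of a given pool.

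The constants and exponents in our bounds are large, and we make no claim about practical running times. It would be useful to find the smallest swap size that guarantees the factor $1+\eps$. Another open question is whether time $M^{O(\log M)}$ suffices for general metrics when $\eps$ is fixed.

\appendix

\section{Related work on diverse subset selection}\label{app:related}

\paragraph{Average and Bottleneck} Theorem~C.1 of \citet{vmp} also gives the factor $1/2$ for the average and the minimum pairwise distance. We add nothing for these two measures. For the minimum distance, beating $1/2$ in general metrics is NP-hard \citep{ravi}. For the average distance, local search yields a PTAS for distances of negative type \citep{cez}, and there is a quasi-polynomial scheme for all metrics \citep{abboud}. Our theorems are the counterparts of these two schemes for Energy. The additional difficulty is that Energy is singular at zero and may be dominated by a small fraction of the pairs.

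\paragraph{Energy} Exact polynomial algorithms are known for ultrametrics \citep{epd} and for points on a line \citep{emmerich-line}. \citet{lopez} study when greedy points on a fixed compact set are asymptotically optimal as $N\to\infty$. The closest result to ours is that of \citet{emmerich-atta}. In bounded Euclidean or doubling dimension, they reduce the pool to a set whose size is independent of $M$ and enumerate its $N$-element subsets. For example, in the plane with $\gamma=2$ this search takes time $(C\log(2N)/\eps^2)^N$. They also use single-swap optimality to bound the interaction of one selected point with the others.

\paragraph{Origin of the tools} Lemma~\ref{lem:insert} isolates the pairing argument in the proof of the greedy bound of \citet{vmp}. Analyzing local search through a partition of two solutions is an established method \citep{frs,ckm}, and \citet{cez} exploit negative type in such an analysis for the average distance. Our partition is the classical Poisson hyperplane tessellation. Lemma~\ref{lem:splits} uses ball growing \citep{awerbuch} with standard multiplicative reweighting. The recursion uses exhaustive sampling \citep{akk}; guessing a sample of one side and then optimizing the two sides in turn follows the algorithm for free games of \citet{aim}.

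\section{Properties of stable sets}\label{app:stable}

\subsection{Notation and the greedy bound}

Take $s\ge1$ as in Theorem~\ref{thm:ptas} or~\ref{thm:qptas} and put $\rho=D^{\gamma/s}$, so that $D^{-\gamma}=\rho^{-s}$. In Theorem~\ref{thm:qptas}, $\rho$ is a metric because $\gamma/s\le1$. In Theorem~\ref{thm:ptas}, $\rho$ is Euclidean by Schoenberg's theorem because $\gamma/s\le\alpha$. In this appendix we only use that $\rho$ is a metric. Define
\[
K(x,y)=\rho(x,y)^{-s}\ \ (x\ne y),\qquad K(x,x)=0,\qquad U(x,S)=\sum_{y\in S}K(x,y).
\]
We call $U(x,S)$ the \emph{potential} of $S$ at $x$. Note that $E(S)=\frac12\sum_{x\in S}U(x,S)$.

\begin{lemma}[after \citealp{vmp}]\label{lem:insert}
If $S,X\subseteq P$ and $|S|<|X|$, then some $x\in X\setminus S$ satisfies $U(x,S)\le2^sU(x,X)$.
\end{lemma}

\begin{proof}
Define an injection $\pi:S\to X$. First set $\pi(y)=y$ on $S\cap X$. Then send each remaining $y\in S$, in any order, to the nearest unused element of $X$. Some $x\in X$ stays unused, and $x\notin S$. For every $y\in S$ we have $\rho(y,\pi(y))\le\rho(y,x)$, so $\rho(\pi(y),x)\le2\rho(y,x)$. Thus $K(x,y)\le2^sK(x,\pi(y))$, and we sum over $y$.
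\end{proof}

This recovers the greedy bound in the form we need. Let $S_k$ be the greedy set of size $k$, and suppose that $E(S_k)\le2^sE(X')$ for all $k$-element sets $X'$, which is trivial for $k=1$. For $|X|=k+1$, take $x$ from the lemma with $S=S_k$. Then
\[
E(S_{k+1})\le E(S_k)+U(x,S_k)\le2^sE(X\setminus\{x\})+2^sU(x,X)=2^sE(X).
\]
So the swap algorithm starts with energy at most $2^s\OPT$ and makes at most $sN/\delta$ swaps.

\subsection{Correcting a stable set}

Call an $N$-element set $A$ \emph{$(t,\delta)$-stable} if no $N$-element set $A'$ satisfies~\eqref{eq:swap}. Fix such a set. Rescaling $\rho$ affects neither stability nor approximation factors, so we assume
\begin{equation}\label{eq:norm}
\max_{a\in A}U(a,A)=1 .
\end{equation}
Then $E(A)\le N/2$, and stability gives
\begin{equation}\label{eq:stable}
E(A')\ge E(A)-\tfrac12\quad\text{whenever }|A'|=N\text{ and }|A'\setminus A|\le t .
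\end{equation}
Replacing an element of $A$ of potential $1$ by $x\notin A$ changes the energy by at most $U(x,A)-1$. Hence
\begin{equation}\label{eq:outside}
U(x,A)\ge\tfrac12\quad\text{for all }x\in P\setminus A .
\end{equation}

\begin{lemma}\label{lem:repair}
For every $S\subseteq P$ one can find, in polynomial time, an $N$-element set $S'\subseteq S\cup A$ with $E(S')\le E(S)+2^s\bigl||S|-N\bigr|$.
\end{lemma}

\begin{proof}
If $|S|>N$, delete arbitrary elements. While $|S|<N$, Lemma~\ref{lem:insert} with $X=A$ and~\eqref{eq:norm} give an element of $A\setminus S$ whose addition costs at most $2^s$.
\end{proof}

We describe other sets by their symmetric difference with $A$. Let $\sigma_x=-1$ for $x\in A$ and $\sigma_x=1$ otherwise. With $\sigma(Y)=\sum_{x\in Y}\sigma_x$, we have $|A\sd Y|=N+\sigma(Y)$. The indicator vector of $A\sd Y$ is $\mathbf 1_A+\sigma\mathbf 1_Y$, and $E(S)=\frac12\mathbf 1_S^\top K\mathbf 1_S$. Therefore
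\begin{equation}\label{eq:phi}
\Phi(Y):=E(A\sd Y)-E(A)=\sum_{x\in Y}\sigma_xU(x,A)+\sum_{\{x,y\}\subseteq Y}\sigma_x\sigma_yK(x,y).
\end{equation}

The next lemma is the structural fact mentioned in the introduction.

\begin{lemma}\label{lem:correction}
Let $\Lambda=24(16s/\delta)^s$. There is a set $Z\subseteq P$ with $\sigma(Z)=0$ such that
\begin{enumerate}
\item[(a)] $E(A\sd Z)\le(1+\delta)\OPT$;
\item[(b)] $|Z|\le\Lambda E(A)$ and $E(Z)\le\Lambda E(A)$;
\item[(c)] $U(x,A\cup Z)\le\Lambda$ for all $x\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $o\in\bar S$, Lemma~\ref{lem:repair} applied to $\bar S\setminus\{o\}$ gives $\OPT\le\OPT-U(o,\bar S)+2^s$. Thus $U(o,\bar S)\le2^s$.

\emph{Matching.} For $i=1,\dots,N$, let $(a_i,o_i)$ be a closest pair with $a_i\in A\setminus\{a_1,\dots,a_{i-1}\}$ and $o_i\in\bar S\setminus\{o_1,\dots,o_{i-1}\}$. Put $d_i=\rho(a_i,o_i)$. For $i<j$, both $\rho(a_i,o_j)$ and $\rho(o_i,a_j)$ are at least $d_i$. By the triangle inequality,
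\[
\rho(o_i,o_j)\le2\rho(a_i,o_j),\qquad\rho(a_i,a_j)\le2\rho(o_i,a_j).
\]
For $i\ne j$, let $r_{ij}$ be the smallest distance between $\{a_i,o_i\}$ and $\{a_j,o_j\}$. We obtain
\[
r_{ij}\ge\tfrac12\min\{\rho(a_i,a_j),\rho(o_i,o_j)\}>0 .
\]
In particular, different pairs are disjoint. The quantities $w_i=\sum_{j\ne i}r_{ij}^{-s}$ satisfy $w_i\le2^s\bigl(U(a_i,A)+U(o_i,\bar S)\bigr)$. As $\OPT\le E(A)$, it follows that
\begin{equation}\label{eq:w}
w_i\le2\cdot4^s,\qquad\sum_iw_i\le4\cdot2^sE(A)\le2\cdot4^sE(A).
\end{equation}

\emph{Choice of $Z$.} Let $\beta=\delta/(4s)$, so that $\Lambda=24\cdot4^s\beta^{-s}$. Call $i$ \emph{active} if $d_i^sw_i>\beta^s$, and let $Z$ be the union of the active pairs. For active $i$ we have $a_i\ne o_i$, and so $o_i\notin A$ by disjointness. Hence $\sigma(Z)=0$ and $A\sd Z=\{o_1',\dots,o_N'\}$, where $o_i'=o_i$ if $i$ is active and $o_i'=a_i$ otherwise.

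\emph{Proof of (a).} If $i$ is not active, then $d_i\le\beta r_{ij}$ for all $j\ne i$. So for all $i\ne j$ we have $\rho(o_i,o_i')\le\beta r_{ij}\le\beta\rho(o_i',o_j')$, and hence $\rho(o_i,o_j)\le(1+2\beta)\rho(o_i',o_j')$. This gives
\[
E(A\sd Z)\le(1+2\beta)^s\OPT\le e^{\delta/2}\OPT\le(1+\delta)\OPT .
\]

\emph{Proof of (b) and (c).} For active $i$ and $x\in\{a_i,o_i\}$,
\begin{equation}\label{eq:active}
U(x,A\cup\bar S)\le d_i^{-s}+2w_i\le3\beta^{-s}w_i .
\end{equation}
With~\eqref{eq:w}, this proves (c) and $E(Z)\le3\beta^{-s}\sum_iw_i\le\Lambda E(A)$. Finally, \eqref{eq:outside} and~\eqref{eq:active} with $x=o_i$ give $1\le6\beta^{-s}w_i$ for every active $i$. Thus $|Z|\le12\beta^{-s}\sum_iw_i\le\Lambda E(A)$.
\end{proof}

\section{Algorithms for Energy optimization}\label{app:algorithms}

\subsection{Swap algorithm}

\paragraph{Parameters} Let $\delta=\eps/5$, take $\Lambda$ from Lemma~\ref{lem:correction}, and set
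\[
\lambda=\frac{\delta}{s\Lambda},\qquad m=1+2\Bigl(\frac s\lambda\Bigr)^s,\qquad\mu=m\Bigl(\frac{(2^s+3)\Lambda}{\delta}\Bigr)^2,\qquad t=\lceil2\mu\rceil .
\]
Since $\Lambda/\delta=O(\eps^{-(s+1)})$, we have $t=O((\Lambda/\delta)^{s+2})=O(\eps^{-(s+1)(s+2)})$.

\paragraph{Analysis} Here $\rho$ is Euclidean. We need two consequences of this.

\begin{lemma}\label{lem:partition}
For every $v\ge0$ there is a random partition of $P$ in which any $x,y$ share a cell with probability $e^{-v\rho(x,y)}$. In particular, the matrix $(e^{-v\rho(x,y)})_{x,y\in P}$ is positive semidefinite.
\end{lemma}

\begin{proof}
Realize $(P,\rho)$ in a Euclidean ball of radius $R$ centered at the origin. Choose a uniform unit vector $u$ and an independent uniform $b\in[-R,R]$. The hyperplane $\langle u,\cdot\rangle=b$ separates $x$ and $y$ with probability $c\rho(x,y)$, where $c=\Ex|u_1|/(2R)>0$. Cut $P$ by a Poisson number, with mean $v/c$, of independent such hyperplanes. The number of them separating $x$ and $y$ is Poisson with mean $v\rho(x,y)$, which proves the first claim. The matrix in the second claim is the expectation of $\sum_C\mathbf 1_C\mathbf 1_C^\top$, the sum being over the cells.
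\end{proof}

\begin{lemma}\label{lem:cut}
Let $H(r)=r^{-s}(1-e^{-\lambda r})$. For every $Z\subseteq P$,
\[
\sum_{\{x,y\}\subseteq Z}\sigma_x\sigma_yH(\rho(x,y))\ge-\frac\lambda2|Z|-\lambda(s-1)E(Z).
\]
\end{lemma}

\begin{proof}
Write $H(r)=r^{1-s}\psi(r)$, where $\psi(r)=\int_0^\lambda e^{-vr}\,dv\le\lambda$. For $r\ge0$, put $H_1(r)=(1+r)^{1-s}\psi(r)$. The factor $(1+r)^{1-s}$ equals $1$ if $s=1$ and equals
\[
\frac1{\Gamma(s-1)}\int_0^\infty v^{s-2}e^{-v}e^{-vr}\,dv
\]
if $s>1$. So $H_1$ is a nonnegative mixture of the functions $e^{-vr}$ with $v\ge0$. By Lemma~\ref{lem:partition}, the matrix $(H_1(\rho(x,y)))_{x,y\in Z}$ is positive semidefinite. Its diagonal entries equal $\lambda$, and therefore
\[
\sum_{\{x,y\}\subseteq Z}\sigma_x\sigma_yH_1(\rho(x,y))\ge-\frac\lambda2|Z| .
\]
By the mean value theorem, $0\le H(r)-H_1(r)\le\lambda(s-1)r^{-s}$ for $r>0$. Summing this error over the pairs in $Z$ completes the proof.
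\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
The output $A$ is $(t,\delta)$-stable. Normalize as in~\eqref{eq:norm}, take $Z$ from Lemma~\ref{lem:correction}, and put $L=\Lambda E(A)$, so that $|Z|\le L$ and $E(Z)\le L$. We will show that
\begin{equation}\label{eq:goal}
\Phi(Z)\ge-2\delta E(A).
\end{equation}
If $L\le\mu$, then $|Z|\le t$, and~\eqref{eq:goal} follows from stability with $A'=A\sd Z$. So assume $p:=\mu/L<1$.

\emph{A random swap.} Take the partition of Lemma~\ref{lem:partition} with $v=\lambda$ and select each cell independently with probability $p$. Let $Y$ consist of the elements of $Z$ in the selected cells. For $x,y\in Z$ we have $\Pr(x\in Y)=p$ and
\begin{equation}\label{eq:joint}
\Pr(x,y\in Y)=p^2+p(1-p)e^{-\lambda\rho(x,y)}=p-p(1-p)\bigl(1-e^{-\lambda\rho(x,y)}\bigr).
\end{equation}
By~\eqref{eq:phi}, \eqref{eq:joint}, and Lemma~\ref{lem:cut},
\begin{equation}\label{eq:upper}
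\Ex\,\Phi(Y)=p\,\Phi(Z)-p(1-p)\sum_{\{x,y\}\subseteq Z}\sigma_x\sigma_yH(\rho(x,y))\le p\,\Phi(Z)+ps\lambda L .
\end{equation}

\emph{Size and balance.} We have $e^{-\lambda r}\le(s/\lambda)^sr^{-s}$, since $e^{\lambda r/s}\ge\lambda r/s$. So for any fixed signs $c_x\in\{\pm1\}$, equation~\eqref{eq:joint} gives
\[
\mathrm{Var}\Bigl(\sum_{x\in Y}c_x\Bigr)\le p\sum_{x,y\in Z}e^{-\lambda\rho(x,y)}\le p\bigl(|Z|+2(s/\lambda)^sE(Z)\bigr)\le pLm=\mu m .
\]
Also, $\Ex\,\sigma(Y)=p\,\sigma(Z)=0$ and $\Ex|Y|=p|Z|\le\mu$. Taking $c_x=\sigma_x$ and then $c_x=1$, we get
\begin{equation}\label{eq:dev}
\Ex|\sigma(Y)|\le\sqrt{\mu m},\qquad\Ex\bigl||Y|-\Ex|Y|\bigr|\le\sqrt{\mu m}.
\end{equation}

\emph{Using stability.} Suppose that $|Y|\le t$. Lemma~\ref{lem:repair} turns $A\sd Y$ into an $N$-element subset of $A\cup Y$, to which~\eqref{eq:stable} applies. Hence $\Phi(Y)\ge-\frac12-2^s|\sigma(Y)|$.

Suppose that $|Y|>t$, so that $|Y|\ge2\,\Ex|Y|$. By~\eqref{eq:norm}, $E(A\sd Y)\ge E(A\setminus Y)\ge E(A)-|Y|$. Hence $\Phi(Y)\ge-|Y|\ge-2(|Y|-\Ex|Y|)$.

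In both cases,
\[
\Phi(Y)\ge-\tfrac12-2^s|\sigma(Y)|-2\bigl||Y|-\Ex|Y|\bigr| .
\]
By~\eqref{eq:dev} and $\mu m\ge1$, it follows that $\Ex\,\Phi(Y)\ge-(2^s+3)\sqrt{\mu m}$. Comparing with~\eqref{eq:upper} and dividing by $p=\mu/L$, we obtain
\[
\Phi(Z)\ge-L\Bigl(s\lambda+(2^s+3)\sqrt{m/\mu}\Bigr)=-L\cdot\frac{2\delta}\Lambda=-2\delta E(A).
\]
This proves~\eqref{eq:goal}.

Now $(1-2\delta)E(A)\le E(A\sd Z)\le(1+\delta)\OPT$. Since $\delta\le1/5$, we have $\frac{1+\delta}{1-2\delta}\le1+5\delta=1+\eps$, as required.

\emph{Time complexity.} There are at most $sN/\delta$ swaps. Each search for a swap examines at most $(M+1)^{2t}$ sets, at cost $O(N^2)$ each. Including the greedy stage, the total is $M^{O(t)}$.
\end{proof}

\subsection{Recursive algorithm}

\paragraph{Parameters} Now $\rho$ is an arbitrary metric. Let $\delta=\eps/(1+2^s)$. The swap algorithm with $t=1$ finds, in time polynomial in $M$ and $1/\eps$, a $(1,\delta)$-stable set $A$ with $E(A)\le2^s\OPT$. Normalize as in~\eqref{eq:norm}, take $\Lambda$ from Lemma~\ref{lem:correction}, and set
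\begin{gather*}
h=\lceil\log_{4/3}M\rceil,\qquad\theta=\frac{\delta}{8h\Lambda^2},\qquad J=\Bigl\lceil\frac{\ln M}{\ln(1+\theta)}\Bigr\rceil,\\
B=4\Lambda(2J)^s,\qquad q=\bigl\lfloor2B^2\theta^{-2}\ln(2M)\bigr\rfloor+1 .
\end{gather*}

\paragraph{Splitting the pool} A \emph{split} is a pair $(P_1,P_2)$ of disjoint subsets of $P$. Let $\kappa(P_1,P_2)$ be the maximum of $K$ on $P_1\times P_2$, or $0$ if one side is empty. Call $T\subseteq P$ \emph{sparse} if $U(x,T)\le\Lambda$ for all $x\in T$. Subsets of sparse sets are sparse.

\begin{lemma}\label{lem:splits}
In time polynomial in $M$ and $1/\theta$, one can construct a family $\mathcal F$ of splits with the following property. For every sparse set $T$ of size $k\ge2$, some $(P_1,P_2)\in\mathcal F$ satisfies
\[
|T\setminus(P_1\cup P_2)|\le3\theta k,\qquad|T\cap P_i|\le\tfrac34k\ \ (i=1,2),\qquad k\,\kappa(P_1,P_2)\le B .
\]
\end{lemma}

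\begin{proof}
We treat each $k\in\{2,\dots,M\}$ separately and take the union of the resulting families. Put $\Delta=(k/(4\Lambda))^{1/s}$ and $\xi=\Delta/(2J)$, so that $\xi^{-s}=B/k$.

\emph{One round.} Given positive weights $\omega$ on $P$, start with $Q=P$ and repeat the following until $Q$ is empty. Take $x\in Q$ of maximum weight and let $Q_j=\{y\in Q:\rho(x,y)\le j\xi\}$. Some $j\in\{0,\dots,J-1\}$ satisfies $\omega(Q_{j+1})\le(1+\theta)\omega(Q_j)$, since otherwise $\omega(Q_J)>M\omega(x)$. Make $Q_j$ a \emph{cluster}, \emph{discard} $Q_{j+1}\setminus Q_j$, and remove $Q_{j+1}$ from $Q$. The resulting clusters have diameter at most $\Delta$ and are at distance more than $\xi$ from each other. The discarded weight is at most $\theta\omega(P)$.

\emph{The family.} Starting from unit weights, run $\ell=\lceil\theta^{-1}\log_2M\rceil$ rounds. After each round, double the weights of the elements discarded in it. The total weight grows by a factor of at most $1+\theta$ per round. An element discarded $c$ times thus satisfies $2^c\le M(1+\theta)^\ell$, which gives $c\le3\theta\ell$. For each round and each initial segment of its list of clusters, add to $\mathcal F$ the split in which $P_1$ is the union of that segment and $P_2$ is the union of the other clusters.

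\emph{Choosing a split.} By averaging, some round discards at most $3\theta k\le\frac34k$ elements of $T$. If a cluster contains $n\ge2$ elements of $T$, sparsity gives $(n-1)\Delta^{-s}\le\Lambda$, so $n\le2\Lambda\Delta^s=k/2$. The bound $n\le k/2$ also holds for $n\le1$. In that round, take the shortest initial segment containing at least $k/4$ elements of $T$. Each side of the corresponding split contains at most $\frac34k$ elements of $T$, and $\kappa(P_1,P_2)\le\xi^{-s}=B/k$.
\end{proof}

For an integer $j\ge0$, call $T$ \emph{$j$-splittable} if either $|T|\le1$, or $j\ge1$ and there is $(P_1,P_2)\in\mathcal F$ such that $T\subseteq P_1\cup P_2$, $|T|\,\kappa(P_1,P_2)\le B$, and both sets $T\cap P_i$ are $(j-1)$-splittable.

\begin{lemma}\label{lem:prune}
Every sparse set $T$ with $|T|\le(4/3)^j$ has a $j$-splittable subset $T^*$ with $|T\setminus T^*|\le3\theta j|T|$.
\end{lemma}

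\begin{proof}
We use induction on $j$. If $|T|\le1$, which covers $j=0$, take $T^*=T$. Otherwise, take the split from Lemma~\ref{lem:splits}, apply the induction hypothesis to $T\cap P_1$ and $T\cap P_2$, and let $T^*$ be the union of the two resulting subsets. It is $j$-splittable, and at most $3\theta|T|+3\theta(j-1)|T|$ elements are lost.
\end{proof}

\paragraph{Algorithm} The \emph{type} of a set $Y$ is the pair $(|Y\setminus A|,|Y\cap A|)$. For a type $\tau$, let $|\tau|$ be the sum of its entries. For $f:P\to\mathbb R$, define
\[
\Phi_f(Y)=\sum_{x\in Y}\sigma_xf(x)+\sum_{\{x,y\}\subseteq Y}\sigma_x\sigma_yK(x,y),\qquad V_Y(x)=\sum_{y\in Y}\sigma_yK(x,y).
\]
Then $\Phi=\Phi_{U(\cdot,A)}$, and for disjoint sets $X$ and $Y$,
\begin{equation}\label{eq:add}
\Phi_f(X\cup Y)=\Phi_{f+V_Y}(X)+\Phi_f(Y).
\end{equation}

The procedure $\Solve(j,C,\tau,f)$ either fails or returns a subset of $C$ of type $\tau$. If $|\tau|\le1$, it minimizes $\Phi_f$ over all such subsets and fails if there are none. If $|\tau|\ge2$ and $j=0$, it fails. Otherwise, it branches over all splits $(P_1,P_2)\in\mathcal F$, all decompositions $\tau=\tau_1+\tau_2$ into two types, and all tuples $(y_1,\dots,y_q)\in P^q$. In each branch it computes:
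\begin{enumerate}
\item the function $g(x)=\frac{|\tau_2|}{q}\sum_{i=1}^q\sigma_{y_i}K(x,y_i)$;
\item $Y_1=\Solve(j-1,\,C\cap P_1,\,\tau_1,\,f+g)$;
\item $Y_2=\Solve(j-1,\,C\cap P_2,\,\tau_2,\,f+V_{Y_1})$.
\end{enumerate}
A branch is dropped if one of its calls fails. The procedure returns the union $Y_1\cup Y_2$ with the smallest $\Phi_f$ among the remaining branches, and fails if none remain.

The full algorithm calls $\Solve(h,P,\tau,U(\cdot,A))$ for every type with $|\tau|\le M$. For each returned set $Y$, it applies Lemma~\ref{lem:repair} to $A\sd Y$. It outputs the resulting $N$-element set of smallest energy.

\paragraph{Analysis} We first compare the procedure with splittable sets.

\begin{lemma}\label{lem:solve}
Let $T\subseteq C$ be a $j$-splittable set of type $\tau$. Then, for every $f$, the call $\Solve(j,C,\tau,f)$ returns a set $Y$ with $\Phi_f(Y)\le\Phi_f(T)+2\theta j|T|$.
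\end{lemma}

\begin{proof}
We use induction on $j$. The claim is clear for $|T|\le1$, which covers $j=0$. Otherwise, let $(P_1,P_2)$ witness that $T$ is $j$-splittable, and let $T_i=T\cap P_i$ have type $\tau_i$ and size $k_i$.

We claim that some tuple gives
\begin{equation}\label{eq:sample}
|g(x)-V_{T_2}(x)|\le\theta\quad\text{for all }x\in P_1 .
\end{equation}
If $k_2=0$, any tuple does. Otherwise, draw $y_1,\dots,y_q$ independently and uniformly from $T_2$. For $x\in P_1$, the variables $k_2\sigma_{y_i}K(x,y_i)$ lie in $[-B,B]$ and have mean $V_{T_2}(x)$. By Hoeffding's inequality, \eqref{eq:sample} fails at $x$ with probability at most $2\exp(-q\theta^2/(2B^2))<1/M$. A union bound proves the claim.

Consider the branch with this split, these types, and this tuple. By induction, both calls succeed. Using~\eqref{eq:sample}, the induction hypothesis for the first call, and~\eqref{eq:sample} again, we get
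\begin{align*}
\Phi_{f+V_{T_2}}(Y_1)&\le\Phi_{f+g}(Y_1)+\theta k_1\\
&\le\Phi_{f+g}(T_1)+(2j-1)\theta k_1\le\Phi_{f+V_{T_2}}(T_1)+2j\theta k_1 .
\end{align*}
By~\eqref{eq:add}, this means $\Phi_f(Y_1\cup T_2)\le\Phi_f(T)+2j\theta k_1$. The induction hypothesis for the second call, together with~\eqref{eq:add}, gives
\[
\Phi_f(Y_1\cup Y_2)\le\Phi_f(Y_1\cup T_2)+2(j-1)\theta k_2 .
\]
So this branch has value at most $\Phi_f(T)+2\theta j|T|$, and the returned set is at least as good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qptas}]
Take $Z$ from Lemma~\ref{lem:correction}. It is sparse by part (c), and $|Z|\le M\le(4/3)^h$. By Lemma~\ref{lem:prune}, it has an $h$-splittable subset $Z^*$ with $|Z\setminus Z^*|\le3\theta h|Z|$. We have
\[
A\sd Z^*\subseteq(A\sd Z)\cup(Z\setminus Z^*)\subseteq A\cup Z,
\]
so part (c) also gives $E(A\sd Z^*)\le E(A\sd Z)+3\theta h\Lambda|Z|$.

Let $Y$ be the set returned for the type of $Z^*$. Lemma~\ref{lem:solve} gives $E(A\sd Y)\le E(A\sd Z^*)+2\theta h|Z|$. Moreover, $|\sigma(Y)|=|\sigma(Z^*)|\le3\theta h|Z|$ because $\sigma(Z)=0$. By Lemma~\ref{lem:repair}, parts (a) and (b) of Lemma~\ref{lem:correction}, and $\Lambda\ge2^s$, the output $S$ satisfies
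\begin{align*}
E(S)&\le E(A\sd Z)+\theta h|Z|\,(3\Lambda+2+3\cdot2^s)\\
&\le(1+\delta)\OPT+8\theta h\Lambda^2E(A)\\
&\le(1+\delta+2^s\delta)\OPT=(1+\eps)\OPT .
\end{align*}

\emph{Time complexity.} A call has at most $|\mathcal F|(M+1)^2M^q=M^{O(q)}$ branches, each with two recursive calls, and the depth is at most $h$. The total time is therefore $M^{O(qh)}$. We have $\Lambda=O(\eps^{-s})$, $\theta^{-1}=O(\eps^{-2s-1}\log M)$, and $J=O(\theta^{-1}\log M)$. Hence
\[
q=O\bigl(\Lambda^2\theta^{-2s-2}\log^{2s+1}M\bigr)=O\bigl(\eps^{-(4s^2+8s+2)}\log^{4s+3}M\bigr).
\]
Since $h=O(\log M)$, the stated bound follows.
\end{proof}

\section{Proofs of the lower bounds}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:metric-hard}]
The \emph{density} of a vertex set in a graph is the fraction of its pairs that are edges. Theorem~1 of \citet{manurangsi} states the following. Under Almost-ETH, for every constant $c\in(0,1)$, no polynomial-time algorithm, given an $M$-vertex graph and an integer $N$, distinguishes between the case that the graph has an $N$-clique and the case that every $N$-vertex set has density at most $2^{-(\log_2M)^{1-c}}$.

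As in \citet[Theorem~1]{epd}, put adjacent vertices at distance $2$ and other pairs at distance $1$. This is a metric, and an $N$-vertex set of density $d$ has energy $\binom N2(1-d+2^{-\gamma}d)$. If there is an $N$-clique, then $\OPT=2^{-\gamma}\binom N2$, so every $(2^\gamma-\eps)$-approximation has density at least $2^{-\gamma}\eps$. For large $M$, this distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:euclid-hard}]
We reduce from $k$-Clique, which is W[1]-hard \citep{df}, using the standard encoding of a clique by its edges. Let $G$ be a graph with at least one edge, let $k\ge3$, and put $N=\binom k2$ and $b=2(k-2)$. Call the two-element subsets of $\{1,\dots,k\}$ \emph{classes} and order them arbitrarily. Each class intersects exactly $b$ other classes.

The pool has one point for each pair $(c,\varphi)$, where $c$ is a class and $\varphi$ maps $c$ onto the two ends of an edge of $G$. There is one coordinate for each class. There is also a coordinate $(\{c,c'\},v)$ for each pair of different intersecting classes and each vertex $v$. The point $(c,\varphi)$ has the value $R$, chosen below, in coordinate $c$. For each class $c'$ with $c\cap c'=\{i\}$, it has the value $1$ in coordinate $(\{c,c'\},\varphi(i))$ if $c<c'$, and the value $-1$ there if $c>c'$. Its other coordinates are zero.

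Let $W=2R^2+2b$. Two different points of one class have squared distance in $(0,2b]$. Points $(c,\varphi)$ and $(c',\varphi')$ of different classes have squared distance $W+2$ if they \emph{agree}, that is, if $c\cap c'=\{i\}$ and $\varphi(i)=\varphi'(i)$. Otherwise their squared distance is $W$. Choose an integer $R$, bounded by a polynomial in $k$, such that $(2b)^{-\gamma/2}\ge N^2W^{-\gamma/2}$.

Call an $N$-element set \emph{consistent} if it has one point in each class and its points agree for all $Nb/2$ pairs of intersecting classes. Such a set exists exactly when $G$ has a $k$-clique. With $\eta=W^{-\gamma/2}-(W+2)^{-\gamma/2}>0$, its energy is
\[
E^*=\binom N2W^{-\gamma/2}-\frac{Nb}2\,\eta .
\]
Every other $N$-element set has energy at least $E^*+\eta$. Indeed, either it has one point in each class and fewer agreeing pairs, or it has two points in one class, which alone contribute at least $N^2W^{-\gamma/2}\ge E^*+\eta$.

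Take a rational $0<\eps<\eta/E^*$ depending only on $k$ and $\gamma$. If $G$ has a $k$-clique, every $(1+\eps)$-approximation is consistent. An algorithm as in the statement would therefore decide $k$-Clique in fixed-parameter polynomial time.
\end{proof}

\end{document}
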